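\documentclass[journal,onecolumn,12pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Degraded Wiretap Channel with Polynomial but Sub-Square-Root Backoff from Secrecy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard second-order achievability bounds for wiretap channels come from separation-based codes, in which the legitimate receiver recovers the whole input word of a memoryless prefix channel. This paper shows that such codes are not always second-order optimal, and that the optimal code size need not have a normal approximation with logarithmic remainder. We give a physically degraded channel with twelve inputs and a unique optimal input distribution, but more than one optimal auxiliary variable. For every error probability $\epsilon>0$ and total variation leakage $\delta>0$ with $\epsilon+\delta<1$, its optimal backoff from secrecy capacity at blocklength $n$ lies between constant multiples of $n^{1/4}/\log n$ and $\sqrt{n/\log\log n}$ bits. Separation-based codes with any fixed prefix, on any fixed number of letters, lose at least a constant multiple of $\sqrt n$ bits. The gain comes from a multiscale hashing scheme. On any discrete memoryless wiretap channel with two nested auxiliary variables that satisfy a mean and variance condition, it attains the dispersions of every convex combination of their information densities.
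\end{abstract}

\section{Introduction}

The secrecy capacity $\CS$ of a discrete memoryless wiretap channel (DM-WTC) has had a single-letter formula since the work of Wyner~\cite{wyner} and of Csisz\'ar and K\"orner~\cite{ck}. For short packets one also needs the \emph{backoff} $n\CS-\log M^*(n,\epsilon,\delta)$. Here $M^*(n,\epsilon,\delta)$ is the largest number of messages that can be sent in $n$ channel uses with error probability $\epsilon$ and total variation leakage $\delta$.

Without a secrecy constraint, the backoff has a rigid form. For every discrete memoryless channel and every $\epsilon<1/2$ it equals $\sqrt{n\mathsf V}Q^{-1}(\epsilon)+O(\log n)$, with a single-letter dispersion $\mathsf V\ge0$~\cite{ppv}. It is therefore either of order $\sqrt n$ or at most logarithmic, and grouping channel uses into super-letters does not improve the formula. We show that neither property carries over to wiretap channels.

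\emph{Prior work:} Achievable second-order secrecy rates were found by Tan~\cite{tan} and by Yassaee \emph{et al.}~\cite{yag}. Strong converses for $\epsilon+\delta<1$ are proved in~\cite{htw} for degraded channels and in~\cite{tw} for general ones. Our starting point is the paper of Yang, Schaefer, and Poor~\cite{ysp}. Under uniqueness and nondegeneracy assumptions, they obtained
\begin{align}
\log M^*(n,\epsilon,\delta)&\ge n\CS-\sqrt{n\mathsf V_1}Q^{-1}(\epsilon)-\sqrt{n\mathsf V_2}Q^{-1}(\delta)+O(\log n),\label{eq:ysp-ach}\\
\log M^*(n,\epsilon,\delta)&\le n\CS-\sqrt{n\mathsf V_c}Q^{-1}(\epsilon+\delta)+O(\log n),\label{eq:ysp-conv}
\end{align}
where $\mathsf V_1,\mathsf V_2,\mathsf V_c$ are single-letter variances and \eqref{eq:ysp-conv} is for physically degraded channels. They also found the exact second-order term for semi-deterministic channels. These bounds remain the benchmark for practical codes~\cite{lb}. Refinements and quantum counterparts appear in~\cite{hayashi,wilde}.

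The codes behind \eqref{eq:ysp-ach} consist of a channel code and a separate hashing stage, and the receiver decodes the dummy randomness together with the message. In~\cite[Sec.~IV-C]{ysp} it is asked whether giving up this structure can improve the second-order rate. Tahmasbi and Bloch~\cite{tb}, working with degraded channels and an effective secrecy criterion, gave evidence in favor of the existing constructions.

\subsubsection*{Contributions}
We show that an improvement is possible, and that it can change the order of the backoff. Section~\ref{sec:grid} describes a physically degraded DM-WTC with $\CS=1$ bit and a unique optimal input distribution. For all $\epsilon,\delta>0$ with $\epsilon+\delta<1$, and all large $n$, it satisfies
\begin{equation}
c\,\frac{n^{1/4}}{\log n}\;\le\; n\CS-\log M^*(n,\epsilon,\delta)\;\le\; C\sqrt{\frac{n}{\log\log n}}\label{eq:intro}
\end{equation}
with positive constants $c,C$ (Theorem~\ref{thm:main}). Hence $\log M^*$ has no expansion of the form $n\CS-a\sqrt n+O(\log n)$, whatever the constant $a$. On the same channel, every code whose receiver decodes the input of a fixed memoryless prefix has backoff $\Omega(\sqrt n)$ (Theorem~\ref{thm:sep}). This holds for prefixes on any fixed number of letters, and for arbitrary channel codes and hash functions.

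The upper bound in \eqref{eq:intro} is an instance of a general achievability result (Theorem~\ref{thm:ach}). Suppose that two nested auxiliary variables give the same secrecy rate, and that they satisfy a variance condition, which is automatic on physically degraded channels. Time sharing between them averages the variances of their information densities. We show how to average the densities themselves, so that their fluctuations can cancel. The same result identifies degraded channels with $\mathsf V_c>0$ on which the second-order term in \eqref{eq:ysp-conv} is exact (Corollary~\ref{cor:exact}).

The gain needs a tie between auxiliary variables, and we do not claim it for generic channels. In particular, our example lies outside the assumption of a unique optimal auxiliary that is made for simplicity in~\cite{ysp}. Two related effects are known in channel coding. Ties between optimal inputs can be exploited with feedback~\cite{wsa}, and some zero-dispersion channels gain order $n^{1/3}$ when $\epsilon>1/2$~\cite{ppv}. The effect found here uses no feedback and occurs for arbitrarily small $\epsilon$ and $\delta$.

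\subsubsection*{Notation}
Alphabets are finite and logarithms are binary. We write $d(\cdot,\cdot)$ for total variation distance, $Q$ for the Gaussian tail function, and $\imath(V;Y)=\log\frac{P(V,Y)}{P(V)P(Y)}$ for the information density. An expression such as $P(U|Y)$ is the conditional probability mass function evaluated at the random pair. Also $E_\gamma(P,P')=\sum_z(P(z)-\gamma P'(z))^+$ and
\[
e_n=\sqrt{n/\log\log n}.
\]
The letters $c,C$ denote positive constants that do not depend on $n$ or on the code, and that may change from line to line.

\section{Definitions and Preliminaries}

\subsection{Secrecy Codes}
We use the definitions of~\cite{ysp}. A code for $n$ uses of a DM-WTC $P_{YZ|X}$ has a message $W\in\{1,\dots,M\}$, a randomized encoder $P_{X^n|W}$, and a decoder that forms $\hat W$ from $Y^n$. It is an $(n,M,\epsilon,\delta)_{\avg}$ code if
\[
\prob[\hat W\ne W]\le\epsilon,\qquad d(P_{WZ^n},P^{\mathrm{unif}}_WP_{Z^n})\le\delta .
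\]
The message need not be uniform. It is an $(n,M,\epsilon,\delta)_{\max}$ code if, for every message $w$,
\[
\prob[\hat W\ne w\mid W=w]\le\epsilon,\qquad d(P_{Z^n|W=w},P_{Z^n})\le\delta,
\]
where $P_{Z^n}$ is induced by a uniform message. The latter secrecy condition implies semantic security~\cite[Th.~1]{ysp}. The largest code sizes satisfy $M^*_{\max}\le M^*_{\avg}$. We prove achievability for $M^*_{\max}$ and converses for $M^*_{\avg}$.

Fix $k\ge1$ and a channel $P_{X^k|V}$, called the \emph{prefix}. For $n=km$, an $(n,M,\epsilon,\delta)_{\avg}$ code is \emph{separation-based} with this prefix if it has two properties:
\begin{itemize}
\item The encoder maps $W$ to a word $V^m$, in an arbitrary randomized way, and then passes the letters of $V^m$ independently through the prefix.
\item The receiver recovers the pair $(W,V^m)$ with error probability at most $\epsilon$.
\end{itemize}
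With $k=1$ and $V=X$, this is the class of all codes whose receiver also decodes the channel input. The codes behind \eqref{eq:ysp-ach} are separation-based, as are the same codes built on a $k$-fold product of the channel.

\subsection{Known Results}
We use four published facts.

\emph{(F1) One-shot achievability}~\cite[Th.~9]{ysp}, in a weakened form. Consider a wiretap channel $P_{YZ|V}$, an input law $P_V$, a distribution $Q_Z$, a set $\mathcal T$ of pairs $(v,y)$, a number $\gamma>0$, and positive integers $M,L$. Put $\lambda=\sqrt{\log(2M+1)/(2L)}$. There is a code with $M$ messages whose maximum error probability and maximum leakage satisfy
\begin{align*}
\epsilon&\le P_{VY}[\mathcal T^c]+ML\,(P_VP_Y)[\mathcal T]+\lambda,\\
\delta&\le\max_{v:P_V(v)>0}E_\gamma(P_{Z|V=v},Q_Z)+\tfrac12\sqrt{\gamma/L}+\lambda .
\end{align*}

\emph{(F2) Nonuniform Berry--Esseen bound}~\cite[Ch.~V]{petrov}. If $T_1,\dots,T_k$ are i.i.d.\ with mean zero and variance one, then for all real $x$,
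\[
\Big|\prob\Big[k^{-1/2}\sum\nolimits_iT_i>x\Big]-Q(x)\Big|\le\frac{C\,\E|T_1|^3}{\sqrt k\,(1+|x|)^3}.
\]

\emph{(F3) Kolmogorov--Rogozin inequality}~\cite[Ch.~III]{petrov}. Let $T_i$ be independent, and suppose that $T_i$ lies in any closed interval of length $\lambda$ with probability at most $1-q_i$. Then $\sum_iT_i$ lies in any interval of length $t\ge\lambda$ with probability at most $Ct/(\lambda\sqrt{\sum_iq_i})$.

\emph{(F4) Hypercontractivity}~\cite{ag}. Suppose that the support of $(Y,Z)$, viewed as a bipartite graph, is connected. Then for some $q\in(1,2)$ and all $f,g\ge0$,
\[
\E[f(Y)g(Z)]\le\|f(Y)\|_q\,\|g(Z)\|_2 .
\]
If several pairs satisfy this with the same $q$, so does their independent product.

We also use the inequalities of McDiarmid and Efron--Stein~\cite{blm}.

\section{Achievability Bounds on the Second-Order Secrecy Rate}

\subsection{Multiscale Hashing}
Let $(U_i,G_i)$ be i.i.d.\ pairs, and let $\xi_i=-\log P(U_i|G_i)$. The next lemma provides a function of $U^n$ whose conditional self-information follows a prescribed fraction of $\sum_i\xi_i$. It does so for two kinds of side information at once.

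\begin{lemma}\label{lem:hash}
Let $(U,G)$ and $(U,G')$ be pairs such that $\xi=-\log P(U|G)$ and $\xi'=-\log P(U|G')$ have the same mean and the same variance. For every $\theta\in[0,1]$ there are functions $H=h_n(U^n)$ and numbers $c_n$ such that
\begin{equation}
\E\Big|-\log P(H|G^n)-c_n-\theta\sum_{i=1}^n\xi_i\Big|=O(e_n),\label{eq:hash}
\end{equation}
and such that \eqref{eq:hash} also holds with $(G',\xi')$ in place of $(G,\xi)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hash}.
\end{IEEEproof}

\begin{rem}
The obvious choice $H=(U_1,\dots,U_{\lfloor\theta n\rfloor})$ leaves an error of variance about $\theta(1-\theta)n\Var[\xi]$. We instead hash nested blocks on $\ell$ scales. Each hash is so short that it determines its block only with probability of order $1/\ell$. The linear effects of the $\ell$ scales accumulate to the slope $\theta$. The nonlinear effects are orthogonal, and their total variance is $O(n/\log\ell)$. The use of many rare events is inspired by the tribes function~\cite{bl} and by the link between noise sensitivity and superconcentration~\cite{chatterjee}.
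\end{rem}

\subsection{Interpolating Between Two Auxiliary Variables}
Let $(V,U)\to X\to(Y,Z)$ be a Markov chain, and put
\[
\xi_Y=-\log P(U|V,Y),\qquad \xi_Z=-\log P(U|V,Z).
\]
We call $U$ \emph{neutral} if $\xi_Y$ and $\xi_Z$ have the same mean and the same variance. Equality of the means says that the auxiliaries $V$ and $(V,U)$ give the same secrecy rate
\[
R=I(V;Y)-I(V;Z).
\]
For $\theta\in[0,1]$ define
\[
\jmath_Y=\imath(V;Y)-\theta\xi_Y,\qquad \sigma_Y^2(\theta)=\E\,\Var[\jmath_Y\mid V,U,X],
\]
and define $\jmath_Z$ and $\sigma_Z(\theta)$ in the same way. Up to a function of $(V,U)$, the variable $\jmath_Y$ equals $(1-\theta)\imath(V;Y)+\theta\,\imath(V,U;Y)$.

\begin{thm}\label{thm:ach}
Consider a DM-WTC and auxiliaries $(V,U)$ with $U$ neutral. For all $\theta\in[0,1]$ and $\epsilon,\delta\in(0,1)$,
\begin{equation}
\log M^*_{\max}(n,\epsilon,\delta)\ge nR-\sqrt n\,\sigma_Y(\theta)Q^{-1}(\epsilon)-\sqrt n\,\sigma_Z(\theta)Q^{-1}(\delta)+o(\sqrt n).\label{eq:ach}
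\end{equation}
If $\jmath_Y$ and $\jmath_Z$ are both almost surely constant, then $\log M^*_{\max}(n,\epsilon,\delta)\ge nR-O(e_n)$.
\end{thm}
\begin{IEEEproof}
We apply (F1) to the $n$-letter auxiliary $(V^n,H)$, with $H$ taken from Lemma~\ref{lem:hash}. See Appendix~\ref{app:ach}.
\end{IEEEproof}

The receiver in this scheme decodes $V^n$ and $H$, and is not required to decode $U^n$. A channel code and a hash are still present, but they run over a prefix whose memory spans the whole block.

\subsection{Degraded Channels}
Suppose that $X\to Y\to Z$. If $\E\xi_Y=\E\xi_Z$, then $I(U;Y|V,Z)=0$, so $\xi_Y=\xi_Z$ almost surely. The variance condition is therefore automatic. In particular, $U=X$ is neutral for every $V$ that achieves $\CS=\max_{P_X}I(X;Y|Z)$. The constant in \eqref{eq:ysp-conv} is
\[
\mathsf V_c=\E\,\Var[\imath(X;Y)-\imath(X;Z)\mid X],
\]
evaluated at the maximizing input.

\begin{cor}\label{cor:exact}
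Consider a physically degraded DM-WTC for which $I(X;Y|Z)$ has a unique maximizer and $\mathsf V_c>0$. Let $V$ achieve $\CS$ and let $U=X$. Suppose that $\sigma_Y(\theta_1)=0$ and $\sigma_Z(\theta_2)=0$ for some $\theta_1,\theta_2\in[0,1]$. Then for $\epsilon,\delta>0$ with $\epsilon+\delta<1$,
\[
\log M_i^*(n,\epsilon,\delta)=n\CS-\sqrt{n\mathsf V_c}\,Q^{-1}(\epsilon+\delta)+o(\sqrt n),\qquad i\in\{\avg,\max\}.
\]
\end{cor}
\begin{IEEEproof}
The converse part of~\cite[Th.~13]{ysp} needs only the two assumptions on $I(X;Y|Z)$ and $\mathsf V_c$, and gives the upper bound.

Since $\xi_Y=\xi_Z$, we have $\jmath_Y-\jmath_Z=\imath(X;Y)-\imath(X;Z)$ for every $\theta$. Hence $\sigma_Z^2(\theta_1)=\sigma_Y^2(\theta_2)=\mathsf V_c$. Fix $0<s<\epsilon+\delta$ and $\eta>0$. The proof of Theorem~\ref{thm:ach} gives two codes of a common size, with $\log M=n\CS-\sqrt{n\mathsf V_c}Q^{-1}(s)+o(\sqrt n)$, whose error--leakage pairs are $(\eta,s)$ and $(s,\eta)$.

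Let the encoder use the first code with probability $\delta/(\epsilon+\delta)$ and the second otherwise. It announces its choice in $\lceil n^{1/4}\rceil$ extra channel uses. The maximum error probability is at most $\eta+\epsilon s/(\epsilon+\delta)+o(1)$. By convexity of $d$, the maximum leakage is at most $\eta+\delta s/(\epsilon+\delta)$. Both constraints hold for small $\eta$. Now let $s\uparrow\epsilon+\delta$.
\end{IEEEproof}

\section{The Grid Wiretap Channel}\label{sec:grid}

\subsection{The Channel and Its Backoff}
The input is a cell $X=(A,B)$ of the grid $\{1,\dots,6\}\times\{0,1\}$, and we call $A$ its column. Both outputs are lists of cells, with $X\in Y\subset Z$. At each use a fair coin selects one of two modes.
\begin{itemize}
\item \emph{Column mode.} $Y$ is a union of two columns, uniform among those that contain $X$. The list $Z$ is obtained by adding two more columns at random.
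\item \emph{Cell mode.} $Y$ consists of three cells in distinct columns, uniform among such sets that contain $X$. The list $Z$ is obtained by adding one random cell from each of the other three columns.
\end{itemize}
The channel is physically degraded, either output reveals the mode, and $|Z|=2|Y|$.

Let $\bar P$ denote the law under the uniform input. By symmetry,
\begin{equation}
\frac{P(y|x)}{\bar P(y)}=\frac{12}{|y|}\ind{x\in y},\qquad \frac{P(z|x)}{\bar P(z)}=\frac{12}{|z|}\ind{x\in z}.\label{eq:lists}
\end{equation}
Thus $P(Y|X,Z)=2\bar P(Y|Z)$, and every input law has
\[
I(X;Y|Z)=1-D(P_{Y|Z}\|\bar P_{Y|Z}|P_Z).
\]
It follows that $\CS=1$. In each mode the support graph of $(Y,Z)$ is connected. So an optimal input makes $P_Y/\bar P_Y$ constant on the three-cell lists, which forces it to be uniform.

Take $X$ uniform, $V=A$, and $U=B$. The relevant quantities depend only on the mode:
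\[
\begin{array}{l|ccc}
&\imath(A;Y)&\imath(A;Z)&\xi_Y=\xi_Z\\\hline
\text{column mode}&\log 3&\log\frac32&1\\
\text{cell mode}&1&0&0
\end{array}
\]
Therefore $\sigma_Y(\theta)=\sigma_Z(\theta)=\frac12|\theta-\log\frac32|$. The optimal auxiliaries $A$ and $X$ correspond to $\theta=0$ and $\theta=1$. Both have positive dispersions, but their fluctuations have opposite signs. At $\theta=\log\frac32$ we get $\jmath_Y\equiv1$ and $\jmath_Z\equiv0$.

\begin{thm}\label{thm:main}
Let $\epsilon,\delta>0$ and $\epsilon+\delta<1$. For the grid channel there are $c,C>0$ such that, for all large $n$,
\[
n-C\sqrt{\frac n{\log\log n}}\le\log M^*_{\max}(n,\epsilon,\delta)\le\log M^*_{\avg}(n,\epsilon,\delta)\le n-c\,\frac{n^{1/4}}{\log n}.
\]
\end{thm}

\begin{thm}\label{thm:sep}
Let $\epsilon+\delta<1$, and fix $k$ and a prefix $P_{X^k|V}$. There is $c>0$ such that, for all large $n$, every separation-based $(n,M,\epsilon,\delta)_{\avg}$ code for the grid channel with this prefix satisfies $\log M\le n-c\sqrt n$.
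\end{thm}

The first inequality of Theorem~\ref{thm:main} is the last assertion of Theorem~\ref{thm:ach}. The rest of this section proves the two converses.

\begin{rem}
Suppose that in cell mode $Z$ receives cells from only two of the three remaining columns, chosen at random. The argument above again shows that the uniform input is the only optimal one. Corollary~\ref{cor:exact} then applies with $\theta_1=\log\frac32$, $\theta_2=\log\frac54$, and $\mathsf V_c=\frac14\log^2\frac65$.
\end{rem}

\subsection{A Constraint on Every Good Code}
Consider an $(n,M,\epsilon,\delta)_{\avg}$ code. Let $\tilde V$ be a variable produced by the encoder, possibly constant, such that the receiver recovers $(W,\tilde V)$ with error probability at most $\epsilon$.

Let $S\subset\{1,\dots,n\}$ be the set of positions in cell mode. It is uniform and independent of the encoder. Write $[Y]=Y_1\times\dots\times Y_n$, and likewise $[Z]$. For a set $\mathcal B$ of input words, let $\nu(\mathcal B)$ be $M\,\prob[W=w,\tilde V=v,X^n\in\mathcal B]$, evaluated at the realized $(w,v)$. Define
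\begin{align*}
K_Y&=\log\nu([Y])+n\log\tfrac32+|S|\log\tfrac43,\\
K_Z&=\log\nu([Z])+n\log\tfrac32+|S|\log\tfrac43,\\
\Delta&=(n-\log M)^++2\log n .
\end{align*}

\begin{lemma}\label{lem:K}
There is an absolute constant $C_0$ such that
\begin{equation}
\prob[-\Delta\le K_Y\le K_Z\le C_0\Delta]\ge1-\epsilon-\delta-O(1/n).\label{eq:K}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $[Y]\subset[Z]$, we always have $K_Y\le K_Z$. Let $J_Y=\log\frac{P(Y^n)}{\bar P(Y^n)}$ and $J_Z=\log\frac{P(Z^n)}{\bar P(Z^n)}$, where $\bar P$ now refers to i.i.d.\ uniform inputs. By \eqref{eq:lists},
\begin{align*}
\log\big(MP(W,\tilde V|Y^n)\big)&=n+K_Y-J_Y,\\
\log\big(MP(W,\tilde V|Z^n)\big)&=K_Z-J_Z .
\end{align*}
The probability of decoding correctly while $P(W,\tilde V|Y^n)<1/n$ is at most $1/n$. The event $MP(W|Z^n)>n$ has probability at most $1/n$ under $P_W^{\mathrm{unif}}P_{Z^n}$, and hence at most $\delta+1/n$ under the true law. Finally, $\prob[J_Y<-\log n]\le1/n$. So with probability at least $1-\epsilon-\delta-3/n$,
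\[
K_Y\ge J_Y-\Delta+\log n\ge-\Delta,\qquad K_Z\le J_Z+\log n .
\]
On this event $J_Y\le J_Z+\Delta$, and it remains to bound $J_Z$.

Choose $q$ as in (F4) for both modes under $\bar P$, and write $1/q=1/2+\alpha$. Given $S$, the pairs $(Y_i,Z_i)$ are independent under $\bar P$, and $2^{J_Y}$ and $2^{J_Z}$ have mean one. By degradedness, the true law of $(Y^n,Z^n)$ has density $2^{J_Y}$ with respect to $\bar P$. For an integer $j\ge0$, apply (F4) given $S$ to
\[
f=2^{J_Y}\ind{J_Y\le j+1+\Delta},\qquad g=\ind{J_Z\ge j}.
\]
This gives
\[
\prob[j\le J_Z<j+1,\;J_Y\le J_Z+\Delta]\le2^{(j+1+\Delta)(1/2-\alpha)}\,2^{-j/2}\le2^{(1+\Delta)/2-\alpha j}.
\]
The sum over $j\ge\lfloor\Delta/\alpha\rfloor$ is $O(2^{-\Delta/2})=O(1/n)$. Hence \eqref{eq:K} holds with $C_0=1+1/\alpha$.
\end{IEEEproof}

\subsection{Converse for Separation-Based Codes}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
Use Lemma~\ref{lem:K} with $\tilde V=V^m$. We may assume that $\Delta\le\sqrt n$. Condition on $(W,V^m)$. The $m$ blocks are then independent. Up to a constant, $K_Z$ is the sum over the blocks $b$ of
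\begin{equation}
\log P_{X^k|V}([Z]_b|V_b)+|S_b|\log\tfrac43,\label{eq:term1}
\end{equation}
where the subscript restricts to block $b$. Similarly, $K_Z-K_Y$ is the sum of the nonnegative terms
\begin{equation}
\log\frac{P_{X^k|V}([Z]_b|V_b)}{P_{X^k|V}([Y]_b|V_b)}.\label{eq:term2}
\end{equation}

Call a letter $v$ \emph{pure} if it determines the columns $A^k$. For a pure letter, \eqref{eq:term1} equals $\log P(B_{S_b}|v)+|S_b|\log\frac43$. This is zero when $S_b$ is empty. When $S_b$ is the first position alone, it is $\log(\frac43P(B_1|v))$. Some possible value of the bit $B_1$ has probability different from $3/4$, so \eqref{eq:term1} is not constant.

For an impure letter, there are two possible inputs $x,x'$ with different columns in some position. With positive probability the input is $x$, all $k$ modes are column modes, and $x'\in[Z]_b\setminus[Y]_b$. So \eqref{eq:term2} is positive with positive probability.

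There are finitely many letters, so these gaps and probabilities are bounded below. If at least $m/2$ letters of $V^m$ are pure, then by (F3) the event in \eqref{eq:K} has conditional probability at most $C\Delta/\sqrt n$. Otherwise $K_Z-K_Y\ge cn$ except with exponentially small probability, and the event has conditional probability $o(1)$. Averaging over $(W,V^m)$ gives
\[
1-\epsilon-\delta\le C\Delta/\sqrt n+o(1),
\]
which proves the theorem.
\end{IEEEproof}

\subsection{Converse for All Codes}
The last proof used the fact that the two values of a bit cannot both have probability $3/4$. The next lemma turns this fact into an anticoncentration bound for arbitrarily dependent bits.

\begin{lemma}\label{lem:anti}
Let $B^n\in\{0,1\}^n$ and $\Theta$ have any joint law, and let $S$ be an independent uniform subset of $\{1,\dots,n\}$. Put
\[
F(S)=\log P(B_S|\Theta)+|S|\log\tfrac43 .
\]
For every fixed $\gamma\in(0,1)$ and every function $\varphi$,
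\[
\prob\big[|F(S)-\varphi(\Theta)|\le\gamma n^{1/4}\big]\le C_1\gamma^{1/12}+o(1).
\]
The constant $C_1$ is absolute, and the $o(1)$ term is uniform in the law and in $\varphi$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:anti}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse in Theorem~\ref{thm:main}]
Use Lemma~\ref{lem:K} with $\tilde V$ constant. By \eqref{eq:lists}, the law of $X^n$ given $(W,Z^n)$ is its law given $W$, conditioned on the set $[Z]$. Let $\pi$ be the resulting law of $A^n$, and let $\rho=-\log\pi(A^n)$. A word with the true columns $A^n$ lies in $[Z]$ exactly when it agrees with $B^n$ on $S$. Hence, with $\Theta=(W,A^n)$,
\begin{equation}
K_Z-\rho=F(S)+\log\big(MP(\Theta)\big)+n\log\tfrac32 .\label{eq:KF}
\end{equation}

We show that $\rho=O(\Delta\log n)$ on the event in \eqref{eq:K}, up to probability $o(1)$. On that event, $K_Z-K_Y\le\Delta'=(C_0+1)\Delta$. Let $r=\lceil2\Delta'\rceil$, and let $\mathcal N$ be the Hamming ball of radius $r$ around $A^n$.

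A word of $[Z]$ lies in $[Y]$ exactly when its column appears in $Y_i$ for every $i$. Given $(W,X^n,Z^n)$, the lists $Y_i$ are independent. A given wrong column of $Z_i$ appears in $Y_i$ with probability $1/3$ or $2/5$, according to the mode. Since $2^{K_Y-K_Z}$ is the mass of $[Y]$ under the law of $X^n$ given $(W,Z^n)$,
\begin{equation}
\E[2^{K_Y-K_Z}\mid W,X^n,Z^n]\le\pi(\mathcal N)+2^{-r}.\label{eq:ball}
\end{equation}
Each column sequence lies in at most $(6n)^r$ balls of radius $r$, so $\E[\pi(\mathcal N)/\pi(A^n)]\le(6n)^r$. Thus $\pi(\mathcal N)\le n(6n)^r2^{-\rho}$, except with probability $1/n$.

Suppose that this holds and that $\rho>r\log(12n)+\log n$. Both conditions depend only on $(W,X^n,Z^n)$, and they make \eqref{eq:ball} at most $2^{1-r}$. By Markov's inequality, the event $K_Z-K_Y\le\Delta'$ then has conditional probability at most $2^{1-\Delta'}=o(1)$. This proves the claim about $\rho$.

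Consequently, \eqref{eq:KF} is at most $C\Delta\log n$ in absolute value with probability at least $1-\epsilon-\delta-o(1)$. Choose $\gamma$ with $C_1\gamma^{1/12}<1-\epsilon-\delta$. Lemma~\ref{lem:anti} forces $C\Delta\log n>\gamma n^{1/4}$ for large $n$, as required.
\end{IEEEproof}

\section{Conclusion}
A wiretap encoder can cancel the fluctuations of two tied auxiliary variables against each other, provided that the finer one is neutral. On the grid channel this removes the $\sqrt n$ term from the backoff, which no separation-based code with a fixed memoryless prefix can do. A backoff of polynomial order nevertheless remains. Any second-order theory that covers all DM-WTCs, or even all degraded ones with a unique optimal input, must therefore go beyond such codes and allow remainders larger than $\log n$.

We have not determined the exact order of the backoff between the two bounds in \eqref{eq:intro}. It is also open whether the coefficient of $\sqrt n$ has a single-letter description for every DM-WTC once interpolated information densities are allowed.

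\appendices

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Let $s^2=\Var[\xi]$. If $\theta=0$ or $s=0$, take $H$ constant. If $\theta=1$, take $H=U^n$. From now on $0<\theta<1$, $s>0$, and $n$ is large. Constants may depend on $\theta$ and on the two laws.

\subsection{A Recursion on a Tree}
Let $\ell=\lfloor\sqrt{\log n}\rfloor$ and $\beta=\ell^4$. Consider the complete $\beta$-ary tree of height $\ell$. It has $n^{o(1)}$ nodes. Assign $k=\lfloor n/\beta^\ell\rfloor$ positions to each leaf. The remaining $n^{o(1)}$ positions are not hashed, and they contribute $n^{o(1)}$ to \eqref{eq:hash}. We ignore them.

Define $\kappa$ and $\tau$ by
\[
(1-\kappa)^\ell=1-\theta,\qquad Q(\tau)=\kappa .
\]
Then $\kappa$ is of order $1/\ell$, $\tau$ is positive, and $\tau^2$ is of order $\log\ell$.

For a leaf $b$, let $R_b$ be the sum of the $\xi_i$ assigned to it. For a node $b$ at height $j\ge1$, with children $b'$, let
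\begin{equation}
R_b=\Big(\sum\nolimits_{b'}R_{b'}-m_j\Big)^+,\qquad m_j=\mu_j-\tau s_j,\label{eq:rec}
\end{equation}
where $\mu_j$ and $s_j$ are the mean and the standard deviation of $\sum_{b'}R_{b'}$.

The numbers $m_j$ are nonnegative. For $j=1$ this holds because $\E\xi>0$ and $k=n^{1-o(1)}$. For $j\ge2$ we have $\mu_j\ge\beta\tau s_{j-1}$. We also have $s_j\le\sqrt\beta\,s_{j-1}$, since taking the positive part does not increase variance.

\subsection{The Recursion Is Almost Linear}
For $b$ at height $j$, put $r_b=(R_b-\E R_b)/(s\sqrt{k\beta^j})$. Let $N_b$ be the standardized sum of the $\xi_i$ below $b$. We have $\Var[r_b]\le1$. Changing one $\xi_i$ changes $R_b$ by at most a constant. By McDiarmid's inequality, $\E r_b^4\le C$ uniformly in $j$ and $n$. We claim that
\begin{equation}
\|r_b-(1-\kappa)^jN_b\|_2\le C/\sqrt{\log\ell}.\label{eq:lin}
\end{equation}
We prove this by induction on $j$, together with the bound $\|r_b\|_2\ge(1-\theta)/2$. Both hold at the leaves. The constants below use only the second bound at lower heights, so they do not grow with $j$.

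Let $v=\|r_{b'}\|_2$ for the children $b'$ of $b$, and let $y=\beta^{-1/2}\sum_{b'}r_{b'}$. By \eqref{eq:rec},
\[
r_b=y+T-\E T,\qquad T=(-\tau v-y)^+ .
\]
Define $\zeta_b$ by
\[
T-\E T=\sum\nolimits_{b'}\big(\E[T|r_{b'}]-\E T\big)+\zeta_b .
\]
The children are independent. So $\zeta_b$ has conditional mean zero given all the variables below any one child, and $\E\zeta_b^2\le\E T^2$. By (F2) and the bound $Q(\tau+x)\le\kappa e^{-\tau x}$,
\begin{equation}
\E\zeta_b^2\le v^2\int_0^\infty2x\,\prob[y/v<-\tau-x]\,dx\le\frac{2\kappa}{\tau^2}+\frac C{\sqrt\beta}.\label{eq:zeta}
\end{equation}

Next, $\E[T|r_{b'}]=g(r_{b'}/\sqrt\beta)$, where $g(a)=\E(-\tau v-a-y')^+$ and $y'$ is the contribution of the other $\beta-1$ children to $y$. For almost every $a$ we have $g'(a)=-\prob[y'<-\tau v-a]$. By (F2),
\[
|g'(a)+\kappa|\le C(\beta^{-1/2}+|a|).
\]
Integrating gives
\[
\E[T|r_{b'}]=g(0)-\kappa r_{b'}/\sqrt\beta+O\big((|r_{b'}|+r_{b'}^2)/\beta\big).
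\]
After centering, the $\beta$ remainders are independent, and each has $L^2$ norm $O(1/\beta)$. Hence
\begin{equation}
r_b=(1-\kappa)y+\zeta_b+\psi_b,\qquad\E\psi_b=0,\quad\|\psi_b\|_2\le C/\sqrt\beta .\label{eq:step}
\end{equation}

Iterating \eqref{eq:step} down the tree yields
\[
r_b=(1-\kappa)^jN_b+\sum_{i=1}^j(1-\kappa)^{j-i}(\bar\zeta_i+\bar\psi_i).
\]
Here a bar denotes the sum over the $\beta^{j-i}$ nodes of height $i$ in the subtree of $b$, divided by $\beta^{(j-i)/2}$. These nodes are independent, so this operation preserves the $L^2$ norm. By the conditional mean property, the variables $\bar\zeta_i$ are mutually orthogonal. Thus the left side of \eqref{eq:lin} is at most
\[
\sqrt{\ell\Big(\frac{2\kappa}{\tau^2}+\frac C{\sqrt\beta}\Big)}+\frac{C\ell}{\sqrt\beta}\le\frac C{\sqrt{\log\ell}}.
\]
This proves \eqref{eq:lin}. It also gives $\|r_b\|_2\ge1-\theta-C/\sqrt{\log\ell}\ge(1-\theta)/2$, which completes the induction.

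At the root, \eqref{eq:lin} shows that for a suitable number $c_n$,
\begin{equation}
\E\Big|R_{\mathrm{root}}+c_n-(1-\theta)\sum\nolimits_i\xi_i\Big|=O(e_n).\label{eq:root}
\end{equation}

Now run \eqref{eq:rec} on the $\xi_i'$, with the same numbers $m_j$. By (F2), the distribution functions of a leaf sum under the two laws are within $L^1$ distance $O(1)$ of the same Gaussian distribution function. So the leaf sums can be coupled with expected difference $O(1)$, independently across leaves. The root value is $1$-Lipschitz in each leaf sum, and there are $n^{o(1)}$ leaves. Hence \eqref{eq:root} also holds for $\xi'$, with the same $c_n$.

\subsection{Realizing the Recursion by Hashing}
For each node $b$ at height $j\ge1$, independently choose a uniformly random function from the symbols $U_b$ below $b$ to a set of size $L_j=\lceil2^{m_j}\rceil$. Let $H$ be the collection of all hash values. All conditional laws below are computed for given hash functions. Put
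\[
\hat R_b=-\log P(U_b\mid G_b,\ \text{hash values in the subtree of }b).
\]
At a leaf, $\hat R_b=R_b$.

For an inner node, let $\pi$ be the law of $U_b$ given $G_b$ and the hash values strictly below $b$. It does not depend on the function chosen at $b$. By independence of the children,
\[
\rho=-\log\pi(U_b)=\sum\nolimits_{b'}\hat R_{b'}.
\]
Let $w$ be the $\pi$-mass of the bin that contains $U_b$, so that $\hat R_b=\rho+\log w$. Let $w_0=\max\{2^{-\rho},1/L_j\}$ and $t\ge0$.

The other points in the bin have expected mass at most $1/L_j$, so $\prob[w>(1+2^t)w_0]\le2^{-t}$. In the other direction, $w\ge2^{-\rho}$, and the bins of mass below $2^{-t}/L_j$ have total mass at most $2^{-t}$. So $\prob[w<2^{-t}w_0]\le2^{-t}$. Since $\rho+\log w_0=(\rho-\log L_j)^+$ and $|\log L_j-m_j|\le1$, we get
\[
\E\Big|\hat R_b-\Big(\sum\nolimits_{b'}\hat R_{b'}-m_j\Big)^+\Big|\le C .
\]

Summing over the nodes gives $\E|\hat R_{\mathrm{root}}-R_{\mathrm{root}}|\le n^{o(1)}$, and the same holds for $G'$. Fix hash functions for which the sum of these two expectations is at most its average. Finally,
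\[
-\log P(H|G^n)=\sum\nolimits_i\xi_i-\hat R_{\mathrm{root}},
\]
so \eqref{eq:hash} follows from \eqref{eq:root}, for both $G$ and $G'$.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

\subsection{Selecting the Input Words}
Let $(V_i,U_i,X_i,Y_i,Z_i)$ be i.i.d. Apply Lemma~\ref{lem:hash} with $G=(V,Y)$ and $G'=(V,Z)$, and set $\tilde V=(V^n,H)$. By the chain rule,
\begin{equation}
\imath(\tilde V;Y^n)=\sum_{i=1}^n\jmath_{Y,i}-c_n-\log P(H|V^n)+\Psi_Y,\qquad\E|\Psi_Y|=O(e_n).\label{eq:dens}
\end{equation}
The same holds with $Z$ in place of $Y$.

Call $\omega=(V^n,U^n,X^n)$ a \emph{word}. It determines $\tilde V$. Let $m_Y(\omega)$ and $m_Z(\omega)$ be the conditional means of $\sum_i\jmath_{Y,i}$ and $\sum_i\jmath_{Z,i}$ given $\omega$. Consider three conditions:
\begin{enumerate}
\item The empirical distribution of $\omega$ is within $n^{-1/4}$ of $P_{VUX}$.
\item $\E[|\Psi_Y|+|\Psi_Z|\mid\omega]\le Ce_n$.
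\item $m_Y(\omega)-m_Z(\omega)\ge nR$.
\end{enumerate}
The first has probability $1-o(1)$. The second has probability at least $0.9$ if $C$ is large. By neutrality, $m_Y-m_Z$ is an i.i.d.\ sum with mean $nR$, so the third has probability at least $1/2-o(1)$. All three therefore hold with probability at least $1/3$.

The quantity $m_Z(\omega)-c_n-\log P(H|V^n)$ ranges over an interval of length $O(n)$. So there are a number $b_0$ and a set $\mathcal G$ of words, of probability $p\ge c/n$, on which the three conditions hold and this quantity lies in $[b_0,b_0+1]$.

Fix $0<\epsilon'<\epsilon$ and $0<\delta'<\delta$. Put
\begin{align*}
a&=b_0+nR-\sqrt n\,\sigma_Y(\theta)Q^{-1}(\epsilon')-C'e_n,\\
b&=b_0+1+\sqrt n\,\sigma_Z(\theta)Q^{-1}(\delta')+C'e_n .
\end{align*}
Given $\omega\in\mathcal G$, the variable $\sum_i\jmath_{Y,i}-m_Y$ is a sum of independent bounded terms with variance $n(\sigma_Y^2(\theta)+o(1))$. If $\sigma_Y(\theta)>0$, the central limit theorem applies uniformly over $\mathcal G$. If $\sigma_Y(\theta)=0$, the sum is zero. The same is true for $Z$. Markov's inequality controls $\Psi_Y$ and $\Psi_Z$. Hence, for a large constant $C'$, there are $\epsilon''<\epsilon$ and $\delta''<\delta$ such that, for large $n$ and all $\omega\in\mathcal G$,
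\begin{equation}
\prob[\imath(\tilde V;Y^n)<a\mid\omega]\le\epsilon'',\qquad\prob[\imath(\tilde V;Z^n)>b\mid\omega]\le\delta''.\label{eq:ab}
\end{equation}

\subsection{Applying the One-Shot Bound}
Remove from $\mathcal G$ all words whose value $\tilde v$ has $\prob[\mathcal G|\tilde V=\tilde v]<p/2$. The remaining set has probability at least $p/2$. Let $P'$ be the law conditioned on this set. Under $P'$ the outputs are still generated from $X^n$ by the channel. We may therefore apply (F1) with input law $P'_{\tilde V}$ and with $P'_{X^n|\tilde V}$ placed in front of the channel. Information densities continue to refer to the original law $P$.

Take
\[
\mathcal T=\{\imath(\tilde v;y^n)\ge a\},\qquad Q_Z=P_{Z^n},\qquad\gamma=2^{b+1}/p .
\]
By \eqref{eq:ab}, $P'[\mathcal T^c]\le\epsilon''$. Since $P'\le(2/p)P$, we have $(P'_{\tilde V}P'_{Y^n})[\mathcal T]\le4p^{-2}2^{-a}$. For every remaining $\tilde v$ we have $P'(z^n|\tilde v)\le(2/p)P(z^n|\tilde v)$. Thus $P'(z^n|\tilde v)>\gamma Q_Z(z^n)$ implies $\imath(\tilde v;z^n)>b$, and so
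\[
E_\gamma(P'_{Z^n|\tilde V=\tilde v},Q_Z)\le\delta''.
\]
Also $p(1-\delta'')\le\prob[\imath(\tilde V;Z^n)\le b]\le2^b$, which shows that $\gamma$ is bounded away from zero.

Let $L=\lceil n^2\gamma\rceil$, and let $M$ be any positive integer not exceeding $2^ap^2/(nL)$. If there is none, the trivial code $M=1$ suffices. Since $\log M=O(n)$, (F1) gives maximum error probability $\epsilon''+o(1)$ and maximum leakage $\delta''+o(1)$. Therefore
\begin{align*}
\log M^*_{\max}(n,\epsilon,\delta)&\ge a-b-O(\log n)\\
&=nR-\sqrt n\,\sigma_Y(\theta)Q^{-1}(\epsilon')-\sqrt n\,\sigma_Z(\theta)Q^{-1}(\delta')-O(e_n).
\end{align*}
If $\jmath_Y$ and $\jmath_Z$ are constant, this is the last assertion of the theorem. In general, letting $\epsilon'\uparrow\epsilon$ and $\delta'\uparrow\delta$ gives \eqref{eq:ach}.

\section{Proof of Lemma~\ref{lem:anti}}\label{app:anti}
Let $\eta=\gamma/\sqrt n$. Independently for each position, put it in $S_0$ with probability $1/2-\eta$, in $S_1$ with probability $\eta$, and in neither set otherwise. Then $S=S_0\cup S_1$ is uniform.

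Let $\mathcal F=(S_0,\Theta,B^n)$. Given $\mathcal F$, the positions outside $S_0$ belong to $S_1$ independently, each with a probability $\eta'\in[\eta,2\eta]$. For $i\notin S_0$, put
\[
t_i=\log\big(\tfrac43P(B_i|\Theta,B_{S_0})\big).
\]
Then
\begin{equation}
F(S)=F(S_0)+\sum_{i\in S_1}t_i+\Gamma,\qquad\Gamma=\log\frac{P(B_{S_1}|\Theta,B_{S_0})}{\prod_{i\in S_1}P(B_i|\Theta,B_{S_0})}.\label{eq:split}
\end{equation}
We show that, given $\mathcal F$, the sum in \eqref{eq:split} fluctuates much more than $\Gamma$. For $0\le k<n$, let $h_k\in[0,1]$ be the average of the conditional entropy $H(B_i|\Theta,B_T)$ over all $i$ and all sets $T\not\ni i$ of size $k$.

\subsection{The Fluctuations of $\Gamma$}
For $i\notin S_0$, adding $i$ to $S_1\setminus\{i\}$ changes $\Gamma$ by
\[
g_i=\log\frac{P(B_i|\Theta,B_{S\setminus\{i\}})}{P(B_i|\Theta,B_{S_0\setminus\{i\}})}.
\]
We use this formula to define $g_i$ for every $i$. The Efron--Stein inequality gives
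\[
\E\,\Var[\Gamma|\mathcal F]\le2\eta\sum\nolimits_i\E g_i^2 .
\]

The variable $g_i$ is a log-likelihood ratio whose mean $I_i$ lies in $[0,1]$. Pinsker's bound on the absolute log-likelihood ratio~\cite{barron} gives $\E|g_i|\le C\sqrt{I_i}$. Since $B_i$ is binary, $\E|g_i|^3\le C$. By the Cauchy--Schwarz inequality, $\E g_i^2\le CI_i^{1/4}$.

The average of the $I_i$ equals $\E h_{K_0}-\E h_K$, where $K_0\sim\mathrm{Bin}(n-1,\frac12-\eta)$ and $K\sim\mathrm{Bin}(n-1,\frac12)$. This is at most the total variation distance between the two binomial laws, which is at most $C\eta\sqrt n=C\gamma$. By Jensen's inequality, $\E\,\Var[\Gamma|\mathcal F]\le C\gamma^{1/4}\eta n$. Chebyshev's inequality now gives
\begin{equation}
\prob\big[|\Gamma-\E[\Gamma|\mathcal F]|>\gamma^{1/12}\sqrt{\eta n}\big]\le C\gamma^{1/12}.\label{eq:Gamma}
\end{equation}

\subsection{Many Terms Are Bounded Away from Zero}
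Let $N$ be the number of $i\notin S_0$ with $|t_i|\ge1/20$. If $|t_i|<1/20$, then $P(B_i|\Theta,B_{S_0})\in(0.72,0.78)$. At most one value of $B_i$ has this property. So, given $(S_0,\Theta,B_{S_0})$, each $i\notin S_0$ is counted in $N$ with probability at least $1/5$.

To see that $N$ concentrates, we use the telescoping argument of~\cite{montanari,rt}. Given $|S_0|=k\le n-2$, the average of $I(B_i;B_j|\Theta,B_{S_0})$ over $S_0$ and over distinct $i,j\notin S_0$ is $h_k-h_{k+1}\ge0$. These differences sum to at most one, and $\prob[|S_0|=k]=O(n^{-1/2})$ for every $k$. So the overall average of the pairwise conditional information is $O(n^{-1/2})$.

Given $(S_0,\Theta,B_{S_0})$, the $i$th indicator in $N$ is a function of $B_i$. By the inequalities of Pinsker and Jensen, the conditional covariance of two such indicators is $O(n^{-1/4})$ on average. Hence
\[
\E\,\Var[N|S_0,\Theta,B_{S_0}]=o(n^2).
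\]
Since $n-|S_0|\ge0.4n$ with probability $1-o(1)$, we conclude that
\begin{equation}
\prob[N<n/20]=o(1).\label{eq:N}
\end{equation}

\subsection{Anticoncentration}
Suppose that $|F(S)-\varphi(\Theta)|\le\gamma n^{1/4}$ and that the event in \eqref{eq:Gamma} does not occur. By \eqref{eq:split}, the sum $\sum_{i\notin S_0}t_i\ind{i\in S_1}$ then lies in an interval that is determined by $\mathcal F$ and has length
\[
2\gamma n^{1/4}+2\gamma^{1/12}\sqrt{\eta n}\le4\gamma^{1/12}\sqrt{\eta n}.
\]
Given $\mathcal F$, the terms of this sum are independent. For large $n$, each of the $N$ counted terms lies in any interval of length $1/40$ with probability at most $1-\eta$. When $N\ge n/20$, (F3) therefore bounds the conditional probability that the sum lies in the given interval by $C\gamma^{1/12}$. Adding \eqref{eq:Gamma} and \eqref{eq:N} proves the lemma.

\end{document}
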